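# Heat diffusion has linear length: sharp sample sizes for heat distance processes on directed graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the Laplacian $L$ of any directed graph with $n$ vertices and nonnegative weights satisfies $\int_0^\infty\|Le^{-tL}\|_{\infty\to\infty}\,dt\le Cn$, with $C$ universal. In particular, the law of a time-homogeneous Markov chain on $n$ states in continuous time travels a distance $O(n)$ in total variation, whatever its rates. This order is optimal. When in-degrees equal out-degrees (balanced graphs), we also prove that the entries of the heat kernel have time derivatives bounded by $1/t$.

We use these results to find how the sample size must grow with the graph size in the analysis of heat distance processes. From $N$ i.i.d. pairs of graphs, the minimax error for the mean curve, uniformly over all diffusion times, has order $\min(1,\sqrt{c_n/N})$. For the heat kernel distance divided by $\sqrt n$, we obtain $c_n=1$ on undirected or balanced graphs and $c_n=\log n$ on directed graphs with arbitrary weights. For the heat persistence distance, we obtain $c_n=\log\log n$ on unweighted undirected or balanced graphs and $c_n=\log n$ with arbitrary weights.

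## 1 Introduction

Heat diffusion describes a graph at every scale, and many graph distances and descriptors are built on it [2, 7, 14]. Lasalle [9] proposed to keep the whole distance curve of a pair of graphs instead of selecting one diffusion time. He introduced the Heat Kernel Distance (HKD) and Heat Persistence Distance (HPD) processes, and proved limit theorems that justify bootstrap bands and tests.

His theory rests on a Lipschitz bound that comes from the spectral theorem. It requires undirected graphs of bounded size, bounded weights and a finite time horizon. He leaves open the extension to directed graphs and the interplay between graph size and sample size. That interplay has been studied for tests on graphs with independent edges [5], whereas the distributions in [9] are arbitrary.

Both problems lead to one question: how far can a heat kernel travel between time zero and infinity? For reversible chains, a theorem of Micchelli and Willoughby [13] writes the kernel as a mixture of at most $n$ fixed stochastic matrices, with weights given by a pure birth process. This bounds its length by $2(n-1)$. The argument needs a real spectrum.

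Without reversibility, heat can circulate. Dmitriev and Dynkin [4] confined the eigenvalues to a sector of half-angle $\pi/2-\pi/n$. Yao's theorem on phase-type densities [16] implies that the speed of the kernel is at most $2(n-1)/t$, a bound that is integrable at neither end. Oscillations of a single return probability are a classical topic in the theory of regenerative phenomena [6, 8]. We know of no earlier linear bound on the length for general chains.

### 1.1 Our contributions

Our main theorem states that the length is $O(n)$ for every directed graph. A length of order $n$ can arise from $n$ separate time scales, or from about $n$ turns around a cycle at a single scale. The theorem shows that these two effects cannot multiply. The proof compares the loops of the random walk with the oscillations of a bounded martingale.

For balanced graphs we prove two further estimates that do not depend on $n$. We then obtain functional central limit theorems and finite-sample bands for directed graphs, over all times and with no bound on the weights. Matching lower bounds identify three regimes for the required sample size: constant, $\log\log n$ and $\log n$.

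### 1.2 Organisation

Section 2 defines the processes. Section 3 states the results on heat kernels, and Section 4 their statistical consequences. The proofs are in the appendix.

## 2 Heat distance processes on directed graphs

### 2.1 Background and definitions

A graph $G$ on $V=\{1,\dots,n\}$ is a family of weights $w_{xy}\ge0$ with $w_{xx}=0$. It is *unweighted* if all weights lie in $\{0,1\}$, and *undirected* if $w_{xy}=w_{yx}$. It is *balanced* if $\sum_yw_{xy}=\sum_yw_{yx}$ for all $x$. Undirected graphs are balanced.

The Laplacian and the heat kernel are
$$Lf(x)=\sum_yw_{xy}\big(f(x)-f(y)\big),\qquad p_t=e^{-tL}.$$
Thus $p_t(x,y)=\mathbb P_x(X_t=y)$, where the right-continuous Markov chain $X$ jumps from $x$ to $y$ at rate $w_{xy}$. If $G$ is balanced, $p_t$ is doubly stochastic. For a matrix $M$ we write
$$\|M\|=\|M\|_{\infty\to\infty}=\max_x\sum_y|M(x,y)|,$$
and $\|M\|_F$ for the Frobenius norm. The letters $C,c$ denote positive universal constants.

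### 2.2 Heat distances

For two graphs on the same $n$ vertices, the normalized HKD is
$$\bar D_t(G,G')=n^{-1/2}\|p_t-p'_t\|_F\in[0,\sqrt2].$$
The factor $\sqrt n$ is the order of the largest possible value of the distance of [7, 9].

The heat kernel signature is $h_t(G)(x)=p_t(x,x)$. Following [9], the HPD is
$$H_t(G,G')=\max_{Dg}\,d_B\big(Dg(G,h_t(G)),Dg(G',h_t(G'))\big)\in[0,1].$$
Here $d_B$ is the bottleneck distance, and $Dg$ ranges over the four extended persistence diagrams $Ord_0,Rel_1,Ext_0,Ext_1$. We compute them on the undirected graph that has an edge $\{x,y\}$ whenever $w_{xy}+w_{yx}>0$. The two graphs may have different sizes.

The stability theorem [3], [9, Theorem 1] states that $d_B(Dg(G,f),Dg(G,g))\le\|f-g\|_\infty$. It gives
$$|H_t-H_s|\le\|h_t(G)-h_s(G)\|_\infty+\|h_t(G')-h_s(G')\|_\infty.\tag{2.1}$$
Since $p_t$ converges as $t\to\infty$, both processes have continuous paths on $[0,\infty]$.

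## 3 The length of heat diffusion

### 3.1 General graphs

**Theorem 1.** *For every graph with $n$ vertices,*
$$\int_0^\infty\|Le^{-tL}\|\,dt\le Cn.$$

Two different examples show that the order is optimal.

- On the directed path $1\to\dots\to n$, give weight $B^{-j}$ to the edge leaving $j$. As $B\to\infty$, the walk started at $1$ is at $j$ at time $B^{j-1/2}$ with probability tending to one. The integral is therefore at least $2(n-1)-o(1)$.
- The unweighted directed cycle has the eigenvalue $\lambda=1-e^{2\pi i/n}$. Since $\|Lp_t\|\ge|\lambda|e^{-t\operatorname{Re}\lambda}$, the integral is at least $|\lambda|/\operatorname{Re}\lambda\ge n/\pi$.

By Theorem 1, every graph has a set of at most $1+Cn/\varepsilon$ diffusion times whose heat kernels approximate all the others within $\varepsilon$.

The theorem also gives a multiscale form of the Dmitriev–Dynkin bound. If $\lambda_1,\lambda_2,\dots$ are nonzero eigenvalues of $L$ with $\operatorname{Re}\lambda_{j+1}\ge2\operatorname{Re}\lambda_j$, then
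$$\sum_j\frac{|\lambda_j|}{\operatorname{Re}\lambda_j}\le Cn.$$
This follows by integrating over the non-overlapping intervals $[1/\operatorname{Re}\lambda_j,\,2/\operatorname{Re}\lambda_j]$.

### 3.2 Balanced graphs

**Theorem 2.** *Let $G$ be a balanced graph with $n$ vertices.*

1. *For all $x,y$ and $t>0$, we have $|\partial_tp_t(x,y)|\le1/t$.*
2. *For all non-overlapping intervals $[a_1,b_1],\dots,[a_m,b_m]$ in $[0,\infty]$,*
$$\sum_{k=1}^m\frac1n\|p_{b_k}-p_{a_k}\|_F^2\le4\sqrt m.$$

For undirected graphs, the first bound follows at once from the spectral theorem. For balanced graphs it is an entrywise phenomenon, since on the directed cycle $\sup_tt\|Lp_t\|$ has order $n$.

Theorems 1 and 2 are proved in Appendices A and B.

## 4 Back to the heat distance processes

### 4.1 Statistical properties

Let $\mathcal F=\{f_t,\ t\in[0,\infty]\}$ be a family of measurable functions with values in $[0,2]$, such that each path $t\mapsto f_t(\xi)$ is continuous. We replace the Lipschitz assumption of [9] by a bound on oscillations.

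**(O)** There is a measurable function $A$ such that, for all $\xi$, all $m$ and all non-overlapping intervals $[a_k,b_k]$,
$$\sum_{k=1}^m|f_{b_k}(\xi)-f_{a_k}(\xi)|\le A(\xi)\,m^{3/4}.$$

**Proposition 3.** *Let $\xi=(G,G')$, and let $n$ be the larger of the two sizes. Assumption (O) holds with:*

1. *$A=Cn$, for both $\bar D$ and $H$, for all graphs;*
2. *$A=4$, for $\bar D$, if both graphs are balanced;*
3. *$A=4+4\log(4n^3)$, for $H$, if both graphs are balanced and unweighted.*

Let $P_N$ be the empirical measure of $N$ independent observations with law $P$. We write $Pf$ for the mean curve $t\mapsto Pf_t$.

**Theorem 4.** *Assume (O) and $PA<\infty$. Then $\mathcal F$ is $P$-Donsker and*
$$\mathbb E\|P_Nf-Pf\|_\infty\le C\sqrt{\frac{\log(e+PA)}N}.$$
*Moreover, for $\alpha\in(0,1)$, with probability at least $1-\alpha$,*
$$\|P_Nf-Pf\|_\infty\le\frac{C\sqrt{\log(e+PA)}+\sqrt{2\log(1/\alpha)}}{\sqrt N}.$$

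Both heat distance processes therefore satisfy the functional central limit theorem on $[0,\infty]$ whenever the graph sizes have finite mean. This covers the Poisson sizes simulated in [9]. For $\bar D$ on balanced graphs, no condition on the distribution is needed. The bootstrap is consistent for bounded Donsker classes [15, Theorem 3.6.1 and Section 3.7.2], so the justification of the bands and tests of [9] extends to these settings.

### 4.2 Graph size and sample size

We consider pairs of graphs with $n$ vertices each, both taken from one of the following classes.

| Process | Graphs | Weights | $c_n$ |
|---|---|---|---|
| $\bar D$ | undirected, or balanced | unweighted, or arbitrary | $1$ |
| $H$ | undirected, or balanced | unweighted | $\log\log n$ |
| $H$ | undirected, balanced, or all directed | arbitrary | $\log n$ |
| $\bar D$ | all directed | arbitrary | $\log n$ |

**Theorem 5.** *Let $n\ge4$ and $N\ge1$. In each case of the table, let $f$ be the process and set $\rho_{n,N}=\min(1,\sqrt{c_n/N})$. Then*
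$$c\,\rho_{n,N}\le\inf_{\hat f}\sup_P\mathbb E\|\hat f-Pf\|_\infty\le C\rho_{n,N},$$
*where $P$ ranges over all laws on pairs from the class, and $\hat f$ over all estimators based on $N$ independent pairs. The empirical mean attains the upper bound.*

*Consider also testing $P=P'$ against $\|Pf-P'f\|_\infty\ge\varepsilon$ from two independent samples of size $N$. If $\varepsilon\ge C\sqrt{c_n/N}$, some test has worst-case error probabilities summing to at most $1/10$. If $\varepsilon\le c\rho_{n,N}$, this sum is at least $1/2$ for every test.*

The results of this section are proved in Appendix C.

## 5 Conclusion

The heat kernel of a directed graph has length at most linear in the number of vertices. This bound replaces the spectral estimates in the theory of heat distance processes. Together with the estimates for balanced graphs, it gives the optimal sample sizes of Theorem 5.

These are worst-case rates, and particular random graph models may need fewer observations. For unweighted graphs that need not be balanced, we prove the upper bound with $c_n=\log n$ but no matching lower bound. Our constant in Theorem 1 is large, and we do not know whether the reversible bound $2(n-1)$ holds for all graphs.

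# Appendix

## A Proof of Theorem 1

Set $\delta(t)=\|Lp_t\|$. This function is continuous and nonincreasing. It decays exponentially, because the eigenvalue $0$ of $L$ is semisimple and the other eigenvalues have positive real part. For $\omega>0$, let $T(\omega)=\min\{t\ge0:\delta(t)\le\omega\}$. Then
$$\ell:=\int_0^\infty\delta(t)\,dt=\int_0^\infty T(\omega)\,d\omega<\infty.\tag{A.1}$$
We bound $T(\omega/4)-2T(\omega)$ at each scale $\omega$, and then integrate.

### A.1 Returns to a vertex

Let $\tau_z=\inf\{s\ge0:X_s=z\}$, and define
$$\gamma_z(r)=\int_0^rp_s(z,z)\,ds,\qquad \kappa_z(u)=\sum_yw_{zy}\,\mathbb P_y(\tau_z>u).$$
The function $\kappa_z$ is nonincreasing. The classical decomposition at the last exit from $z$ before time $u$ (see [8]) gives
$$\mathbb P_z\big(X_s\ne z\text{ for all }s\in[r,u]\big)=\int_0^rp_s(z,z)\,\kappa_z(u-s)\,ds,\qquad0<r\le u.\tag{A.2}$$
The strong Markov property at $\tau_z$ gives
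$$\int_0^rp_s(x,z)\,ds\le\gamma_z(r)\qquad\text{for all }x.\tag{A.3}$$
In particular $\gamma_z(2r)\le2\gamma_z(r)$. So $b_z(r)=\gamma_z(r)/r$ lies in $[0,1]$ and satisfies $b_z(2r)\le b_z(r)$. Put
$$\psi(r)=\sum_z\big(b_z(r)-b_z(64r)\big).$$
Then $0\le\psi\le n$, and telescoping yields
$$\sum_{r\in2^{\mathbb Z}}\psi(r)\le6n.\tag{A.4}$$
For $h>0$, let $r(h)$ be the largest $r\in2^{\mathbb Z}$ such that
$$64\,r\max(1,\psi(r))\le h.\tag{A.5}$$
It exists because $\psi\le n$.

The next lemma says that, at most times, the walk is at the start of a loop whose duration is between $r(h)$ and $2h$.

**Lemma 1.** *Let $h>0$, $r=r(h)$ and $e(z)=\mathbb P_z(X_s\ne z\text{ for all }s\in[r,2h])$. For every vertex $x$ and every integer $k\ge1$,*
$$\int_0^{kh}\mathbb E_x\,e(X_s)\,ds\le\frac{kh}{16}.$$

*Proof.* By the Markov property, it suffices to treat $k=1$. Taking both endpoints equal to $h$ in (A.2) gives $\gamma_z(h)\kappa_z(h)\le1$. Since $r\le h$, a second use of (A.2) gives
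$$e(z)\le\gamma_z(r)\kappa_z(h)\le\gamma_z(r)/\gamma_z(h).$$
Let $Z=\{z:e(z)>1/32\}$. For $z\in Z$ we have $\gamma_z(64r)\le\gamma_z(h)<32\gamma_z(r)$. Hence $b_z(64r)<b_z(r)/2$, and so $\sum_{z\in Z}b_z(r)\le2\psi(r)$. By (A.3) and (A.5),
$$\int_0^h\mathbb E_x\,e(X_s)\,ds\le\frac h{32}+\sum_{z\in Z}\gamma_z(h)e(z)\le\frac h{32}+\sum_{z\in Z}\gamma_z(r)\le\frac h{32}+2r\psi(r)\le\frac h{16}.\qquad\square$$

### A.2 Loops slow down the diffusion

We use a standard form of the martingale jump inequality of Lépingle and Bourgain [1, 10], and recall its proof.

**Lemma 2.** *Let $(M_s)_{s\le t}$ be a càdlàg martingale with $|M_s|\le1$, and let $\lambda>0$. There is a random variable $W$ with $\mathbb EW\le8/\lambda$ and the following property. For every finite family of non-overlapping intervals $[a_i,b_i]$ with $|M_{b_i}-M_{a_i}|\ge\lambda$ for all $i$,*
$$\sum_i|M_{b_i}-M_{a_i}|\le W.$$
*The intervals may depend on the whole path.*

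*Proof.* Let $\sigma_0=0$, and let $\sigma_{j+1}$ be the first time after $\sigma_j$ at which $|M_s-M_{\sigma_j}|\ge\lambda/4$, with $\inf\emptyset=\infty$. Put $\tilde M_s=M_{\sigma_j}$ on $[\sigma_j,\sigma_{j+1})$, and let $W$ be twice the total variation of $\tilde M$.

We have $|M-\tilde M|\le\lambda/4$. An increment of $M$ of size at least $\lambda$ is therefore at most twice the corresponding increment of $\tilde M$, which proves the pathwise bound. All jumps of $\tilde M$ have size at least $\lambda/4$. By orthogonality of martingale increments,
$$\mathbb EW\le\frac8\lambda\,\mathbb E\sum_j(M_{\sigma_{j+1}\wedge t}-M_{\sigma_j\wedge t})^2\le\frac8\lambda.\qquad\square$$

**Lemma 3.** *For every $\omega>0$, with $h=1/(16\omega)$,*
$$T(\omega/4)\le2T(\omega)+2^{24}\,\frac{h^2}{r(h)}.$$

*Proof.* Write $r=r(h)$. Let $k\ge1$ be an integer, put $t=2T(\omega)+(k+2)h$, and suppose that $\delta(t)>\omega/4$. We show that $k\le2^{23}h/r$. This gives $T(\omega/4)\le2T(\omega)+(2^{23}h/r+3)h$, and hence the lemma.

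Choose $x$ and $\phi:V\to[-1,1]$ such that $\phi_u=p_u\phi$ satisfies $\dot\phi_t(x)>\omega/4$, where dots denote time derivatives. For $u\ge2T(\omega)$,
$$\|\dot\phi_u\|_\infty\le\omega,\qquad\|\ddot\phi_u\|_\infty\le\|Lp_{T(\omega)}\|^2\le\omega^2.\tag{A.6}$$
Start the chain at $x$. Then $M_s=\phi_{t-s}(X_s)$, for $s\le t$, is a martingale bounded by $1$. Call a time $s\in[0,kh]$ *good* if

- $\dot\phi_{t-s}(X_s)\ge\omega/8$, and
- $X_{s'}=X_s$ for some $s'\in[s+r,s+2h]$.

Let $\Gamma$ be the set of good times and $|\Gamma|$ its Lebesgue measure.

*There are many good times.* We have $\mathbb E\,\dot\phi_{t-s}(X_s)=\dot\phi_t(x)>\omega/4$, and this random variable is at most $\omega$. So the first condition holds with probability at least $1/8$. The second fails with probability $\mathbb E\,e(X_s)$. By Lemma 1,
$$\mathbb E|\Gamma|\ge kh/16.\tag{A.7}$$

*Each good time forces the martingale to move.* Let $s$ be good, take $s'$ as above, and put $z=X_s$ and $d=s'-s$. Then $d\le2h=1/(8\omega)$ and $t-s'\ge2T(\omega)$. Taylor's formula and (A.6) give
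$$M_s-M_{s'}=\phi_{t-s}(z)-\phi_{t-s-d}(z)\ge\frac{\omega d}8-\frac{\omega^2d^2}2\ge\frac{\omega d}{16}=\frac d{256h}.\tag{A.8}$$
In particular, this increment is at least $\lambda=r/(256h)$.

Let $K$ be a nonempty compact subset of $\Gamma$. Take $s_1=\min K$ with a corresponding $s_1'$, then $s_2=\min\big(K\cap[s_1',\infty)\big)$, and so on. This produces finitely many non-overlapping intervals $[s_i,s_i']$ that cover $K$. By (A.8) and Lemma 2,
$$|K|\le\sum_i(s_i'-s_i)\le256\,h\,W.$$
Inner regularity gives the same bound for $|\Gamma|$. Thus $\mathbb E|\Gamma|\le256h\cdot8/\lambda=2^{19}h^2/r$. Comparing with (A.7), we get $k\le2^{23}h/r$. $\square$

### A.3 Inactive scales

For $\theta>0$, let $R_\theta=(\theta+L)^{-1}$ and $g(\theta)=\|\theta LR_\theta^2\|$.

**Lemma 4.** *We have $\int_0^\infty g(\theta)\,d\theta/\theta\le2n$. If $g(\omega)\le1/16$, then $T(\omega/4)\le2T(\omega)$.*

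*Proof.* Take $r=u$ in (A.2) and apply the Laplace transform. This gives
$$\beta_y(\theta):=\theta R_\theta(y,y)=\Big(1+\int_0^\infty e^{-\theta u}\kappa_y(u)\,du\Big)^{-1}.$$
So $\beta_y$ is nondecreasing, with values in $[0,1]$. By the strong Markov property,
$$\theta R_\theta(x,y)=\mathbb E_x[e^{-\theta\tau_y}]\,\beta_y(\theta).$$
The first factor is nonincreasing in $\theta$ and lies in $[0,1]$. Therefore $\partial_\theta\big(\theta R_\theta(x,y)\big)\le\beta_y'(\theta)$.

The matrix $\partial_\theta(\theta R_\theta)=LR_\theta^2$ has zero row sums, so the $\ell^1$ norm of a row is twice the sum of its positive entries. Hence $g(\theta)/\theta\le2\sum_y\beta_y'(\theta)$. Integration proves the first claim.

For the second claim, let $t=T(\omega)$ and write
$$Lp_{2t}=LR_\omega^2\,\big((\omega+L)p_t\big)^2.$$
Taking norms gives $\delta(2t)\le\omega^{-1}g(\omega)(2\omega)^2\le\omega/4$. $\square$

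### A.4 Summing over scales

Let $\mathcal H=\{h>0:g(1/(16h))>1/16\}$. Lemma 4 gives $\int_{\mathcal H}dh/h\le32n$.

We integrate the bounds of Lemmas 3 and 4 over $\omega$. By (A.1) and the change of variables $\omega=1/(16h)$,
$$4\ell\le2\ell+2^{20}\int_{\mathcal H}\frac{dh}{r(h)}.\tag{A.9}$$

By maximality of $r(h)$, the number $\rho=2r(h)$ violates (A.5). So either $h<64\rho$ or $h<64\rho\,\psi(\rho)$.

In the first case $1/r(h)<128/h$. These values of $h$ contribute at most $128\cdot32\,n$ to the integral in (A.9).

In the second case, we group the values of $h$ according to $\rho$. By (A.4), they contribute at most
$$\sum_{\rho\in2^{\mathbb Z}}\frac2\rho\cdot64\rho\,\psi(\rho)\le768\,n.$$

The integral is thus at most $2^{13}n$. Since $\ell$ is finite, (A.9) gives $\ell\le2^{32}n$. $\square$

## B Proof of Theorem 2

We track the sums of the largest entries of the heat distribution, a device due to Lovász and Simonovits [11].

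### B.1 Cuts and ordered sums

For $E,B\subset V$, put $w(E,B)=\sum_{a\in E,\,b\in B}w_{ab}$. Since $G$ is balanced, $F(B):=w(B,B^c)=w(B^c,B)$. Define
$$q(E,B)=\mathbf 1_E^TL\mathbf 1_B=w(E\cap B,B^c)-w(E\setminus B,B).$$
Both terms on the right lie in $[0,F(B)]$. The reversed graph has Laplacian $L^T$ and the same function $F$. Hence
$$|q(E,B)|\le\min(F(E),F(B)).\tag{B.1}$$
The formula also shows that $q(B,B)=F(B)$, and that $q(E,B)\ge0$ when one set contains the other.

Let $u=p_s(x,\cdot)$, with ordered entries $u_1\ge\dots\ge u_n$ and $u_{n+1}=0$. The entries are analytic in $s$. So a locally finite set of times cuts $[0,\infty)$ into intervals on each of which one ordering of the vertices is valid. All derivatives below are taken inside such intervals.

Let $E_k$ consist of the first $k$ vertices in this ordering. Set $\alpha_k=u_k-u_{k+1}$ and $S_k=u_1+\dots+u_k$, with $S_0=0$. Each $S_k$ is continuous in $s$. Since $u=\sum_j\alpha_j\mathbf 1_{E_j}^T$ and $\dot u=-uL$,
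$$-\dot S_k=\sum_j\alpha_j\,q(E_j,E_k)\ge\alpha_kF(E_k)\ge0.\tag{B.2}$$

### B.2 The derivative bound

For $s\in[0,t]$, let $v=p_{t-s}(\cdot,y)$. This is a probability vector, and $\dot v=Lv$. Define $v_l,B_l,\alpha'_l,S'_l$ from $v$ as we defined $u_k,E_k,\alpha_k,S_k$ from $u$. As in (B.2), we have $\dot S'_l\ge\alpha'_lF(B_l)$.

For every $s$ we have $\partial_tp_t(x,y)=-uLv$. By (B.1),
$$|uLv|\le\sum_{k\le l}\alpha_k\alpha'_lF(E_k)+\sum_{l<k}\alpha_k\alpha'_lF(B_l)\le-\sum_k\dot S_k\,v_k+\sum_l\dot S'_l\,u_{l+1}.$$
The right side equals $-\dot\Phi(s)$, where
$$\Phi(s)=\sum_{j\le k}u_jv_k\in[0,1].$$
Indeed, this follows from the product rule, since $\sum_{j\le k}u_j=S_k$ for fixed $k$, and $\sum_{k\ge j}v_k=1-S'_{j-1}$ for fixed $j$. Integrating over $s\in[0,t]$ gives
$$t\,|\partial_tp_t(x,y)|\le\Phi(0)-\Phi(t)\le1.$$

### B.3 The oscillation bound

Fix $\lambda\in(0,1]$. At most $1/\lambda$ entries of $u$ exceed $\lambda$. By (B.2),
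$$\sum_{k:\,u_k>\lambda}|\dot u_k|\le\sum_{k\le\min(n,1/\lambda)}|\dot S_k-\dot S_{k-1}|\le-2\sum_{k\le\min(n,1/\lambda)}\dot S_k.$$
As $0\le S_k\le1$, the curve $s\mapsto(p_s(x,\cdot)-\lambda)_+$ has length at most $2/\lambda$ in $\ell^1$.

For probability vectors $\mu,\nu$ we have $|\mu-\nu|\le|(\mu-\lambda)_+-(\nu-\lambda)_+|+\lambda$ entrywise. Multiplying by $|\mu-\nu|$ and summing gives
$$\|\mu-\nu\|_2^2\le\|(\mu-\lambda)_+-(\nu-\lambda)_+\|_1+2\lambda.$$
Therefore $\sum_k\|p_{b_k}(x,\cdot)-p_{a_k}(x,\cdot)\|_2^2\le2/\lambda+2m\lambda$. Take $\lambda=m^{-1/2}$ and average over $x$. $\square$

## C Application to the heat distance processes

### C.1 Proof of Proposition 3

*Point 1.* Both $n^{-1/2}\|M\|_F$ and $\max_x|M(x,x)|$ are at most $\|M\|$. By the triangle inequality and (2.1), the increment of either process between $s$ and $t$ is at most $\|p_t-p_s\|+\|p'_t-p'_s\|$. Theorem 1 then bounds the total variation of the process by $Cn$.

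*Point 2.* Theorem 2 and the Cauchy–Schwarz inequality give $\sum_kn^{-1/2}\|p_{b_k}-p_{a_k}\|_F\le2m^{3/4}$. Add the same bound for $G'$.

*Point 3.* Let $\mathcal E$ be the space of functions with zero sum on each weakly connected component. For a balanced graph, the range of $L$ lies in $\mathcal E$, and
$$\langle Lf,f\rangle=\tfrac12\sum_{a,b}w_{ab}(f(a)-f(b))^2.$$
Let $f\in\mathcal E$. On each component, $|f|$ is bounded by $\max f-\min f$. Applying Cauchy–Schwarz along a path joining the two extrema gives $\|f\|_2^2\le2n^2\langle Lf,f\rangle$. Since $\|L\|_{2\to2}\le2n$, we obtain $\|p_tL\|_{2\to2}\le2ne^{-t/(2n^2)}$.

Put $R=4n^3$. Combining this bound with Theorem 2,
$$\int_0^\infty\|\partial_th_t(G)\|_\infty\,dt\le\int_0^\infty\min\big(t^{-1},\,2ne^{-t/(2n^2)}\big)\,dt\le2+\log(R\log R)\le2+2\log R,$$
where we split the integral at $1/(2n)$ and $2n^2\log R$. We conclude with (2.1). $\square$

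### C.2 Proof of Theorem 4

For a closed interval $I\subset[0,\infty]$, let $o(I)=P(\sup_If_t-\inf_If_t)$. By dominated convergence, $o(I)$ is continuous in the endpoints of $I$.

Fix $\varepsilon>0$. Starting from $0$, cut off consecutive intervals with $o(I)=\varepsilon^2/2$ for as long as possible. If $m$ intervals have been cut off, (O) gives $m\varepsilon^2/2\le PA\cdot m^{3/4}$. So the procedure stops with $m\le(2PA/\varepsilon^2)^4$, and the remaining interval has $o(I)\le\varepsilon^2/2$.

Since $0\le f_t\le2$, each bracket $[\inf_If_t,\sup_If_t]$ has size at most $\varepsilon$ in $L^2(P)$. The bracketing numbers thus satisfy $N_{[\,]}(\varepsilon)\le1+(2PA/\varepsilon^2)^4$, and
$$\int_0^2\sqrt{1+\log N_{[\,]}(\varepsilon)}\,d\varepsilon\le C\sqrt{\log(e+PA)}.$$

For a class bounded by $2$, finiteness of this integral implies the Donsker property [15, Theorem 2.5.6]. The integral also bounds $\sqrt N\,\mathbb E\|P_Nf-Pf\|_\infty$ up to a universal factor [15, Theorem 2.14.2].

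Finally, changing one observation changes $\|P_Nf-Pf\|_\infty$ by at most $2/N$. By the bounded differences inequality [12], this variable exceeds its mean by more than $u$ with probability at most $e^{-Nu^2/2}$. $\square$

### C.3 Proof of Theorem 5

The upper bound for estimation follows from Proposition 3, Theorem 4 and $0\le f_t\le2$. For testing, reject when $\|P_Nf-P'_Nf\|_\infty>\varepsilon/2$, and apply Markov's inequality.

For the lower bounds, say that a class *encodes $J$ bits* if it contains pairs $\xi_\eta$, indexed by $\eta\in\{0,1\}^J$, and there are times $t_1,\dots,t_J$ such that
$$f_{t_k}(\xi_\eta)-f_{t_k}(\xi_{\eta'})\ge\tfrac1{20}\qquad\text{whenever }\eta_k=1\text{ and }\eta'_k=0.$$

**Lemma 5.** *If the class encodes $J\ge1$ bits, both lower bounds hold with $\log(J+1)$ in place of $c_n$.*

*Proof.* We use the usual mixture argument. Let $\zeta^2=\min(1,\log(J+1)/N)$ with $\zeta>0$. Under $P_0$, let $\eta$ be uniform. Under $P_k$, let it have density $1+\zeta(2\eta_k-1)$ with respect to $P_0$. Then $P_kf_{t_k}-P_0f_{t_k}\ge\zeta/40$.

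The bits are independent under $P_0$, so
$$\chi^2\Big(\frac1J\sum_{k=1}^JP_k^{\otimes N},\,P_0^{\otimes N}\Big)=\frac{(1+\zeta^2)^N-1}J\le1.$$
The total variation distance between these two laws is therefore at most $1/2$. Giving the second sample the law $P_0$ proves the testing bound.

For an estimator $\hat f$, consider the test that rejects when $\|\hat f-P_0f\|_\infty\ge\zeta/80$. Its errors sum to at least $1/2$. So for some $k\ge0$, we have $\|\hat f-P_kf\|_\infty\ge\zeta/80$ with probability at least $1/4$ under $P_k$. $\square$

It remains to construct the encodings.

**HKD, unweighted undirected graphs.** Let $G'$ be edgeless, and let $G$ be edgeless or complete. Then $\bar D_1$ equals $0$ or $\sqrt{1-1/n}\,(1-e^{-n})\ge1/2$. This encodes one bit.

**HPD, undirected graphs.** Let $G'$ be edgeless, so that its diagrams have no point off the diagonal. The two coordinates of any point in a diagram of $G$ are values of $h_t(G)$ on a single component. Each component contributes the point $(\min h_t,\max h_t)$ to $Ext_0$. Hence $H_t(G,G')$ is half the largest oscillation of $h_t(G)$ on a component.

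Consider the complete bipartite graph $K_{a,2a}$ with all weights equal to $w$, and put $s=awt$. Its Laplacian has eigenvalues $0,\,aw,\,2aw,\,3aw$, with multiplicities $1,\,2a-1,\,a-1,\,1$. The signatures on the large and small sides are, respectively,
$$\frac1{3a}+\Big(1-\frac1{2a}\Big)e^{-s}+\frac{e^{-3s}}{6a}\qquad\text{and}\qquad\frac1{3a}+\Big(1-\frac1a\Big)e^{-2s}+\frac{2e^{-3s}}{3a}.$$
Their difference is
$$\Delta_a(s)=\Big(1-\frac1a\Big)(e^{-s}-e^{-2s})+\frac1a\cdot\frac{e^{-s}-e^{-3s}}2.$$
It satisfies $0\le\Delta_a(s)\le\min(s,e^{-s})$ and $\Delta_a(\log2)\ge3/16$.

For each $k$ with $\eta_k=1$, put in $G_\eta$ one such component with $aw=10^{k-1}$. Complete $G_\eta$ with isolated vertices. At $t_k=10^{1-k}\log2$, we have $H_{t_k}\ge3/32$ if $\eta_k=1$, and $H_{t_k}\le0.035$ otherwise. The gap exceeds $1/20$.

- With arbitrary weights, take $a=1$. This encodes $\lfloor n/3\rfloor$ bits.
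- For unweighted graphs, take $w=1$. Then $J$ bits need fewer than $10^J/3$ vertices, so we encode $\lfloor\log_{10}(3n)\rfloor$ bits.

**HKD, weighted directed graphs.** Let $J=\lfloor n/4\rfloor$ and $B=10^4$. For $1\le k\le J$, level $k$ consists of two vertices $y_k,y'_k$. The other vertices, at least $n/2$ of them, form level $0$.

Each vertex of level $j<J$ has a single outgoing edge, of weight $B^{-j}$. In $G'$ it points to $y_{j+1}$. In $G_\eta$ it points to $y'_{j+1}$ if $\eta_{j+1}=1$, and to $y_{j+1}$ otherwise.

Set $t_k=B^k/100$. From a level below $k$, the mean time to reach level $k$ is at most $2B^{k-1}$. The probability of leaving level $k$ by time $t_k$ is at most $t_kB^{-k}=0.01$. By Markov's inequality, the walk is at level $k$ at time $t_k$ with probability at least $0.97$. A walk started at level $k$ or above has not moved by time $t_k$ with probability at least $0.99$.

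If $\eta_k=1$, the two rows of each vertex of level $0$ differ by at least $0.97$ in each of the columns $y_k$ and $y'_k$. Hence $\bar D_{t_k}\ge0.97$.

If $\eta_k=0$, the two rows of every vertex each put mass at least $0.97$ on a common vertex. Their $\ell^1$ distance is then at most $0.06$, so $\bar D_{t_k}\le0.06$. This encodes $J$ bits.

In every case of the table, $\log(J+1)\ge c\,c_n$ for $n\ge4$. Lemma 5 completes the proof. $\square$
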